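# An Exponential Lower Bound for Standard Column Generation in Scheduling Chains on a Single Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Baptiste and Sadykov schedule the tasks of an airborne radar with a Branch-and-Price algorithm. They report that column generation does not finish at the root node in reasonable time on instances with long research tasks, and they attribute this to the many columns of equal penalty.

We prove that their procedure needs $2^{\Omega(h)}$ iterations in the worst case, where $h$ is the time horizon. This is tight up to the constant in the exponent. The instances have one research task, auxiliary tasks with a bounded number of operations, and polynomially bounded data. The procedure starts from an optimal schedule, keeps every column, and adds at most one research column, of minimum reduced cost, per iteration. We assume either that $O(h)$ specified auxiliary columns are present from the start, or that the auxiliary tasks are priced first. The bound holds for every choice of optimal dual solutions and every way of breaking ties in the pricing problem.

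*Key words:* Scheduling, Integer Programming, Column generation, Lower bounds

## 1. Column generation for airborne radars

An airborne radar shares one antenna among several tasks, each of which should be repeated at a given rate. Baptiste and Sadykov [1] model the tasks as chains of identical operations on a single machine. One of their methods solves a Dantzig–Wolfe reformulation [3] by column generation. It works well on some real life instances, but stalls on those with long *research* tasks, whose operations should ideally follow one another without a pause.

Such a task has very many schedules of equal penalty. One may therefore hope to repair the method by breaking ties carefully, by perturbing the penalties, or by choosing a better optimal dual solution. We show that, in the worst case, none of these measures is enough.

### Formal definition of the problem

Job $i$ consists of operations $O_{i0},\dots,O_{i,n(i)}$ of length $p_i$, processed in this order within $[0,h]$. The starting time $S_{i0}$ of its *zero operation* is fixed. A job with $n(i)=0$ is thus just a fixed operation. Operations must not overlap, and we minimize

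$$\sum_i\sum_{j=1}^{n(i)}\delta_i(S_{ij}-S_{i,j-1}),\qquad \delta_i(g)=\max\{\alpha_i(l_i-g),\ \beta_i(g-l_i)\}.$$

A *research job* has $p_i=l_i$. We call $[s,s+1)$ *slot* $s$.

A *column* is a schedule of one job. The LP relaxation of the formulation (MP) of [1] gives nonnegative weights, summing to 1, to the columns of each job. The *load* of a slot is the total weight of the columns that occupy it, and it must not exceed 1. We denote the minimum weighted penalty by $\nu$.

### The column generation procedure

The restricted master problem (RMP) is the same LP on a subset of the columns. Let $\pi_s\ge0$ and $\mu_i$ be the dual variables of the slots and the jobs. The reduced cost of a column of job $i$ is its penalty, plus the prices $\pi_s$ of its slots, minus $\mu_i$. An *iteration* consists of three steps.

1. Solve (RMP) exactly and choose any optimal dual solution.
2. Stop if no column has a negative reduced cost.
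3. Otherwise add one or more columns of negative reduced cost. At most one of them belongs to the research job, and it has minimum reduced cost for that job.

Our instances have only one research job, so this description includes the procedure of [1, Section 6]. Columns are never removed. The *Lagrangian bound* of an iteration is the value of (RMP) plus the sum, over the jobs, of their minimum reduced costs.

**Complexity.** There are at most $h2^h$ columns, so there are $2^{O(h)}$ iterations. The value $\nu$ itself can be found in time polynomial in $h$ and the input size, because the columns of a job are the paths of a small acyclic network. Our lower bound therefore concerns the procedure, and not the LP that it solves.

### Related work

Column generation is the dual form of Kelley's cutting plane method [6]; see [2] for its convergence in practice. The closest earlier result is Nemirovski's exponential example for Kelley's method, presented in [8, Section 3.3.2]. It uses a non-polyhedral function on a ball and a bad choice among many optimal solutions of the master problem.

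Zhang and Sandholm [11] give exponential examples for the related double oracle algorithm. Their bounds for extensive-form games use adversarial tie-breaking, while their bound that is independent of ties concerns partially observable stochastic games. Recursive exponential examples are also known for the simplex method [7] and for Wolfe's minimum-norm-point method [4]. Neither method reoptimizes over everything generated so far.

We know of no earlier exponential bound for column generation that has 0/1 columns, polynomial-time pricing and polynomially bounded data, and that is independent of all tie-breaking. The idea of embedding linear inequalities in a combinatorial relaxation, used in Section 3, appears in [5, 9].

### Structure of the paper

Section 2 defines a long sequence of sets. Section 3 builds instances in which these sets become columns of the research job. Section 4 shows that every optimal dual solution leads from one set to the next. Section 5 derives the lower bounds, and Section 6 concludes.

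## 2. A counting sequence

Fix integers $d,m\ge1$ and let $U=\{1,\dots,2d\}$. For $j\in U$, define

$$R_j=\begin{cases}\{j,j+1\},& j\text{ odd},\\ \{j,j+1,\dots,2d\},& j\text{ even}.\end{cases}$$

Given $Z\subseteq U$, an element of $U$ is *free* if it lies in no $R_j$ with $j\in Z$. Let $C(Z)$ consist of the $m$ smallest free elements, or of all of them if there are fewer than $m$.

We start with $Z^0=\emptyset$ and write $C^r=C(Z^r)$. As long as $C^r\ne\emptyset$, we put

$$Z^{r+1}=\{j\in Z^r:\ j<e\}\cup\{e\},\qquad\text{where } e=\max C^r. \tag{1}$$

Since $e\notin Z^r$, the sum $\sum_{j\in Z^r}2^{-j}$ strictly increases. The sequence therefore ends at an index $T=T(d,m)$ with $C^T=\emptyset$. Table 1 gives an example.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $Z^r$ | $\emptyset$ | 4 | 3 | 2 | 1 | 1,4 | 1,3 |
| $C^r$ | 1,2,3,4 | 1,2,3 | 1,2 | 1 | 3,4 | 3 | $\emptyset$ |

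Table 1: The sequence for $d=2$ and $m=4$

Later, $R_j$ will be a resource of small capacity, $Z^r$ the set of resources with a positive price, and $C^r$ the answer of the pricing problem.

**Lemma 1.** $\displaystyle T(d,m)=\sum_{k=1}^m\binom d{\lceil k/2\rceil}$.

**Proof.** Put $T(d,m)=0$ if $d=0$ or $m\le0$. If $m\ge3$, the process first keeps 1 and 2 in $C^r$ and runs on $\{3,\dots,2d\}$ with parameter $m-2$. The next sets are $\{1,2\}$, if $m\ge2$, and then $\{1\}$. At this point $Z=\{1\}$, and the process runs on $\{3,\dots,2d\}$ with parameter $m$. Hence

$$T(d,m)=T(d-1,m-2)+\min\{m,2\}+T(d-1,m).$$

The stated sum satisfies this recursion by Pascal's rule. □

**Lemma 2.** *Let $Z=Z^r$. For $j\in Z$, let $C_j$ consist of $j$ and the free elements smaller than $j$.*

*(a) All elements of $Z$, except possibly the largest, are odd. For $i,j\in Z$, the set $C_j\cap R_i$ is $\{j\}$ if $i=j$ and is empty otherwise.*

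*(b) Each $C_j$ is one of $C^0,\dots,C^{r-1}$.*

*(c) For every $q<r$ there is $j\in Z$ such that $C^q=C_j$ or $|C^q\cap R_j|\ge2$.*

**Proof.** We prove (a) and (b) by induction along (1). The new element $e$ is free, so it lies in no $R_i$ with $i\in Z^r$. In particular, $Z^r$ has no even element smaller than $e$. The retained elements are smaller than $e$ and do not lie in $R_e$. Thus no element of $Z^{r+1}$ lies in the set $R_i$ of another element, which gives (a).

As $\min R_j=j$, step (1) does not change the free elements smaller than $e$. So the retained sets $C_j$ are unchanged and $C_e=C^r$. This gives (b).

For (c), let $j$ be the smallest element on which $Z^q$ and $Z$ differ. Since the sum above increases, $j\in Z\setminus Z^q$. The two sets have the same free elements below $j$, and $j$ is free for $Z^q$ by (a). By (b), $|C_j|\le m$. Hence $C_j$ is an initial segment of $C^q$.

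Suppose that $C^q\ne C_j$, and let $t$ be the element of $C^q$ that follows $j$. If $j$ is even, then $t\in R_j$. If $j$ is odd, then $j+1\notin Z^q$, because $R_{j+1}$ contains $t$. The elements $i<j$ of $Z^q$ are odd by (a), so their sets $R_i$ end before $j$. Hence $j+1$ is free for $Z^q$, and $t=j+1\in R_j$. In both cases $R_j$ contains both $j$ and $t$. □

Property (c) is the reason why keeping old columns will not help. An old column either is one of the $C_j$ or pays twice for some resource.

We now choose the capacities. Put $\gamma_t=4^{-d-t}$, $\gamma_*=\gamma_{2d+1}$, and

$$b_j=\begin{cases}\gamma_j,& j\text{ odd},\\ \gamma_j-\gamma_*,& j\text{ even}.\end{cases}$$

Note that $\sum_{j\in U}b_j\le4^{-d}/3\le1/12$. For a vector $x$, we write $x(R)=\sum_{t\in R}x_t$.

**Lemma 3.** *Let $Z=Z^r$ and $x^Z=\sum_{j\in Z}b_j\mathbf 1_{C_j}$. Then $x^Z(R_i)=b_i$ for $i\in Z$, and $x^Z(R_i)<b_i$ for $i\in U\setminus Z$.*

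**Proof.** The equalities follow from Lemma 2(a). If $i\notin Z$, then $C_j$ meets $R_i$ only when $j>i$, and in at most $j-i+1$ elements. Therefore

$$x^Z(R_i)+\gamma_*\le\sum_{j=i+1}^{2d+1}(j-i+1)\gamma_j<\gamma_i\sum_{k\ge1}(k+1)4^{-k}=\tfrac79\gamma_i.\qquad\square$$

## 3. The instances

Every slot has capacity 1, so the small capacities $b_j$ must be produced by auxiliary jobs. We first write a linear system with small coefficients, and then translate it into jobs.

### 3.1. A linear system

The *variables* $c_t,y_t,u_t$ range over $[0,1]$, and $c_{-d}$ denotes the constant 1. The numbers $x_t$ will be loads of the research job.

$$\begin{aligned}
4c_t&\le c_{t-1}, && 1-d\le t\le2d+1, &&(2)\\
x_t&\le y_t-y_{t+1}, && t\in U, &&(3)\\
y_t-y_{t+2}&\le c_t, && t\in U\text{ odd}, &&(4)\\
y_t&\le c_t, && t\in U\text{ even, or }t=2d+1, &&(5)\\
x_t\le u_t,\quad 4u_t&\le1, && 2d<t\le2d+m. &&(6)
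\end{aligned}$$

We write $y_*$ for $y_{2d+1}$. We replace each inequality of the form $4a\le b$ by

$$a\le a',\qquad a\le a'',\qquad a\le a''',\qquad a+a'+a''+a'''\le b,$$

where $a',a'',a'''$ are new variables.

A *literal* is a variable $a$ or its complement $1-a$. Each inequality now says that a sum of at most five literals, on distinct variables, is at least $k$ or at least $k+x_t$, with $k\in\{0,\dots,4\}$.

At most ten variables and ten inequalities belong to each index $t$. We give these variables distinct numbers in $\{10(t+d+3),\dots,10(t+d+3)+9\}$, and do the same for these inequalities. If variable $v$ occurs in inequality $\rho$, then $|v-\rho|<30$.

### 3.2. The jobs

Put

$$D=5120(3d+m+7),\qquad\tau=2D+4m,\qquad h=\tau+3,\qquad M=h^3.$$

*Room* $\rho$ is the interval $[512\rho,512(\rho+1))$. For a variable $v$ and $v-31\le\rho\le v+30$, let

$$z(v,\rho)=512\rho+256+8(v-\rho).$$

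This is a slot of room $\rho$. With $z=z(v,\rho)$, we declare the following slots *open*:

- $z-2$ and $z+2$, whenever $|v-\rho|\le30$;
- $z+3$, if variable $v$ is a literal of inequality $\rho$;
- $z-3$, if its complement is a literal of inequality $\rho$;
- $z+1$, if inequality $\rho$ contains $x_t$, and $v$ is $y_t$ in (3) or $u_t$ in (6).

In the last case, the slots $z+1,z+2,z+3$ form *hole* $t$. Holes $1,\dots,2d+m$ lie before time $D$, in this order. We call them *early*, and we call the last $m$ of them *spare*.

We also open $m$ *late holes* of three slots each, starting at the times $2D+4,2D+8,\dots,\tau$. All other slots are *closed*. The holes are the only runs of three consecutive open slots.

There are four kinds of jobs.

- The *research job* has $p=l=3$, $\alpha=\beta=1$, $n(i)=m$, and its zero operation at time 0.
- Each variable $v$ has a *variable job* with $p=1$, $l=504$, $n(i)=61$, and its zero operation at $z(v,v-31)$. It has $\alpha=\beta=M$, except that the job of $y_*$ has $\beta=M+\tau$.
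- An inequality $\rho$ with constant $k$ has $k$ *test jobs*, numbered $a=0,\dots,k-1$. Test job $a$ has $p=2$, $l=512-2a$, $n(i)=1$, $\alpha=0$, $\beta=M$, and its zero operation at $512\rho+2a$.
- The zero operations above are disjoint and occupy closed slots. Every remaining closed slot receives a unit job with $n(i)=0$ and $l=2$.

All jobs but the first are *auxiliary*.

A column is *usable* if all its operations, apart from the zero operation, lie in open slots. Each closed slot is filled by a zero operation, so an unusable column has weight 0 in every feasible solution.

A usable research column is a set $K$ of $m$ holes. Its penalty is $\sigma(K)-3m$, where $\sigma(K)$ is the starting time of its last hole. Let $L$ be the set of late holes. The *gain* of $K$ is

$$g(K)=\tau-\sigma(K).$$

Thus $g(L)=0$, and

$$\tau/2<\tau-D<g(K)\le\tau\quad\text{if all holes of $K$ are early.} \tag{7}$$

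The following auxiliary columns are called *regular*:

- for a variable job, the *left* column, which uses $z(v,\rho)-2$ for all $\rho$ with $|v-\rho|\le30$, and the *right* column, which uses $z(v,\rho)+2$;
- for a test job, the usable columns that stay in its room;
- for a job with $n(i)=0$, its only column.

There are $O(h)$ regular columns. The other usable auxiliary columns are *irregular*.

The left and right columns have penalties $2\alpha$ and $2\beta$. Variable $v$ does not occur in inequality $v-30$, so its first gap always deviates from $l$ by at least 2. An irregular column of a variable job thus has total deviation at least 3, and penalty at least $3M$. A test job has penalty 0 in a regular column and at least $M$ in an irregular one.

We read the weight of the left column as the value of the variable. A literal $a$ is then the capacity that the job of $a$ leaves in slot $z+2$, and $1-a$ is the capacity that it leaves in slot $z-2$. We call this slot the *slot of the literal*. Every regular column of a test job occupies the slot of exactly one literal of its inequality.

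The system holds when all variables and all $x_t$ are 0. So we obtain a feasible schedule $S^\circ$ by taking $L$, taking all right columns, and placing the test jobs of each room at distinct literals of value 1. Let $V^\circ$ be its penalty.

### 3.3. Fractional solutions

**Lemma 4.** *Consider a feasible solution of the LP. Let $\lambda_K$ be the weight of research column $K$, let $x_t=\sum_{K\ni t}\lambda_K$, and let $\varepsilon$ be the total weight of irregular columns. The penalty of the solution is at least*

$$V^\circ-\sum_Kg(K)\lambda_K-2\tau y_*+(M-2\tau)\varepsilon, \tag{8}$$

*with equality if $\varepsilon=0$. Moreover, each of the following inequalities holds with an additive error of at most $h\varepsilon$:*

$$x(R_j)\le\gamma_j\ \ (j\text{ odd}),\qquad x(R_j)+y_*\le\gamma_j\ \ (j\text{ even}),\qquad y_*\le\gamma_*,\qquad x_t\le\tfrac14\ \ (t\text{ spare}). \tag{9}$$

*The schedule $S^\circ$ is optimal.*

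**Proof.** Formula (8) is the sum of the penalties listed above.

Consider an inequality of the system. In the slot of each literal, the variable job leaves at most the value of the literal plus $\varepsilon$. The test jobs put a total load of at least $k-\varepsilon$ on these slots. If the inequality contains $x_t$, the research job adds $x_t$. Hence every inequality holds with error at most $6\varepsilon$.

It follows that $4c_t\le c_{t-1}+24\varepsilon$, so $c_t\le\gamma_t+8\varepsilon$ by induction. Likewise $u_t\le\frac14+6\varepsilon$. Summing (3) over $R_j$ and using (4)–(6), we obtain (9) with error at most $26d\varepsilon\le h\varepsilon$.

In a feasible schedule, $\varepsilon$ is an integer. If $\varepsilon\ge1$, then (8) is at least $V^\circ+M-5\tau>V^\circ$. If $\varepsilon=0$, then (9) and integrality give $y_*=0$ and $x_t=0$ for every early hole. The research column is then $L$, and the penalty is $V^\circ$. □

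In the converse statement we allow negative entries $x_t$. This will let us determine the price of a hole even when no current column uses it.

**Lemma 5.** *Let $x\in\mathbb R^U$ satisfy $x(R_j)\le b_j$ for all $j\in U$. Suppose that $y_t=\gamma_*+x_t+\dots+x_{2d}$ lies in $[0,1]$ for all $t\in U$. Then the auxiliary jobs can be given weights on regular columns, with $y_*=\gamma_*$, so that their load is*

- *at most $1-x_t$ on each slot of hole $t\in U$,*
- *at most $3/4$ on the spare holes,*
- *0 on the late holes and on the zero operation of the research job,*
- *at most 1 elsewhere.*

**Proof.** Use the stated values $y_t$, together with $y_*=\gamma_*$, $c_t=\gamma_t$ and $u_t=1/4$. Give each copy $a',a'',a'''$ the value of $a$. Then (2)–(6) hold. These values determine the weights of the left and right columns.

In a room without a hole, spread each test job over the literals in proportion to their values. The values sum to at least $k$, so no slot is overloaded.

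In the room of hole $t\in U$ there is one test job. Give it weight $y_{t+1}$ at the literal $y_t$ and weight $1-y_{t+1}$ at the literal $1-y_{t+1}$. The middle slot of the hole has load $1-y_t+y_{t+1}=1-x_t$, and its other two slots have no more.

The room of a spare hole has no test job, and the middle slot of the hole has load $3/4$. □

## 4. The restricted master problems

For $0\le r\le T$, let $K^r$ be the research column made of the holes in $C^r$ and the first $m-|C^r|$ spare holes. We say that (RMP) is *at stage $r$* if it contains all regular columns and its usable research columns are exactly $L,K^0,\dots,K^{r-1}$. It may contain any irregular or unusable columns.

Let $Z=Z^r$. By Lemma 2(b), for each $j\in Z$ one of $K^0,\dots,K^{r-1}$ meets $U$ exactly in $C_j$. We call it $K_j$ and put $\omega_j=g(K_j)$. Finally, let $V_0=V^\circ-2\tau\gamma_*$.

**Theorem 1.** *Suppose that (RMP) is at stage $r\le T$. Its value is $V_0-\sum_{j\in Z}\omega_jb_j$. For every optimal dual solution, $K^r$ is the unique column of minimum reduced cost among all usable research columns, and its reduced cost is less than $D-\tau<0$.*

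**Proof.** *A feasible solution.* Give weight $b_j$ to $K_j$ for $j\in Z$, and the remaining weight to $L$. The load of the research job on $U$ is $x^Z$.

By Lemma 3, $x^Z(R_j)\le b_j$ for all $j$. Since $x^Z\ge0$ and the sets $R_j$ with $j$ odd partition $U$, the numbers $y_t$ of Lemma 5 lie in

$$[\gamma_*,\ \gamma_*+1/12]\subset(0,1). \tag{10}$$

Lemma 5 therefore provides weights for the auxiliary jobs. The total load on a spare hole is at most $3/4+1/12<1$, so the solution is feasible. By (8), it has the stated value.

*Optimality.* Every usable research column $K$ of (RMP) satisfies

$$g(K)\le\sum_{j\in Z}\omega_j\,|K\cap R_j|. \tag{11}$$

Indeed, equality holds for $L$ and for each $K_j$, by Lemma 2(a). Any other such column meets some $R_j$, $j\in Z$, at least twice, by Lemma 2(c). In that case $2\omega_j>\tau\ge g(K)$ by (7).

Now take any feasible solution of (RMP). The set $Z$ has at most one even element. Let $\omega$ be the value $\omega_j$ of that element, or 0 if there is none. Then $2\tau-\omega>0$, and (11) and (9) give

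$$\begin{aligned}
\sum_Kg(K)\lambda_K+2\tau y_*
&\le\sum_{j\in Z}\omega_j(\gamma_j+h\varepsilon)+(2\tau-\omega)y_*\\
&\le\sum_{j\in Z}\omega_jb_j+2\tau\gamma_*+(2d+2)\tau h\varepsilon .
\end{aligned}$$

As $M-2\tau\ge(2d+2)\tau h$, formula (8) shows that our solution is optimal.

*The prices.* Let $(\pi,\mu)$ be any optimal dual solution. Let $P_t$ be the sum of $\pi_s$ over the three slots of hole $t$. By complementary slackness, $P_t=0$ on the spare holes. If $Z\ne\emptyset$, then $L$ has weight less than 1, so $P_t=0$ on the late holes too.

Consider any nonnegative weights on the columns of (RMP) that sum to 1 for each job, whether or not they overload some slots. Dual feasibility and strong duality give

$$\text{penalty}+\sum_s\pi_s(\text{load}_s-1)\ \ge\ \text{value of (RMP)}. \tag{12}$$

Let $\xi\in\mathbb R^U$ satisfy $\xi(R_j)=0$ for all $j\in Z$. By Lemma 3 and (10), Lemma 5 applies to $x^Z+\eta\xi$ for all small enough $\eta$ of either sign. Combine the resulting auxiliary weights with our unchanged research weights. The penalty does not change, since $y_*$ is still $\gamma_*$. The load is at most $1-\eta\xi_t$ on hole $t\in U$ and at most 1 elsewhere. So (12) gives $\eta\sum_{t\in U}P_t\xi_t\le0$ for both signs of $\eta$.

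The vector $(P_t)_{t\in U}$ is thus orthogonal to every such $\xi$. Hence it equals $\sum_{j\in Z}\omega'_j\mathbf 1_{R_j}$ for some real numbers $\omega'_j$.

For $j\in Z$, the columns $K_j$ and $L$ have positive weight, so both have reduced cost 0. By Lemma 2(a), this means that $\sigma(K_j)+\omega'_j=\tau$, that is, $\omega'_j=\omega_j$.

Consequently, the free holes of $U$ and the spare holes have price 0. Every other hole of $U$ has price greater than $\tau-D>D$.

*The pricing problem.* Up to a constant, the reduced cost of a usable research column $K$ is $\sigma(K)+P(K)$. For $K^r$ this is less than $D$. It exceeds $D$ if $K$ contains a late hole or a hole of $U$ that is not free. Among the remaining holes, $K^r$ consists of the first $m$, and any other choice ends later.

So $K^r$ is the unique minimizer. Since $L$ has reduced cost 0, the reduced cost of $K^r$ is $\sigma(K^r)-\tau-P(L)<D-\tau$. □

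## 5. The number of iterations

**Theorem 2.** *For all $d,m\ge1$, the instance of Section 3 has horizon $h=\Theta(d+m)$, processing times at most 3, periods at most 512, and integer weights $O(h^3)$. Its research job has $n(i)=m$, and all other jobs have $n(i)\le61$.*

*Start the procedure of Section 1 with the columns of the optimal schedule $S^\circ$, the $O(h)$ regular columns, and any further auxiliary columns. Whatever choices are made in steps 1 and 3, the procedure does not stop in its first*

$$1+\sum_{k=1}^m\binom d{\lceil k/2\rceil}$$

*iterations. Moreover:*

*(a) the initial value of (RMP) exceeds $\nu$ by at least $h/9$, and these iterations close at most a fraction $4^{1-d}$ of this gap;*

*(b) in each of these iterations, the Lagrangian bound is at most $\nu-h/9$.*

**Proof.** Initially (RMP) is at stage 0. By Theorem 1, the procedure does not stop at a stage $r\le T$, and a research column added at that stage is either unusable or equal to $K^r$. An iteration therefore advances the stage by at most one. The count follows from Lemma 1.

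(a) The initial value is $V_0$. Give weight $1/4$ to the column made of the spare holes and weight $3/4$ to $L$, and apply Lemma 5 with $x=0$. By (7) and (8),

$$V_0-\nu\ge\tau/8\ge h/9.$$

At any stage, the value of (RMP) has fallen by only $\sum_{j\in Z}\omega_jb_j\le\tau4^{-d}/3$.

(b) Every job has a column of reduced cost 0. By Theorem 1, the Lagrangian bound is therefore at most $V_0-(\tau-D)=V_0-D-4m$.

It remains to bound $\nu$ from below. In any feasible solution of the full LP, (9) shows that the sum of $x_t$ over the early holes is at most

$$m/4+1/12+(d+m)h\varepsilon.$$

The research columns without a late hole thus have total weight at most $1/3+(d+1)h\varepsilon$. Their gain is at most $\tau$, while the other usable research columns have gain at most $4m$. Since $M-2\tau\ge(d+3)\tau h$, formula (8) gives

$$\nu\ge V_0-4m-\tau/3.$$

So $\nu$ exceeds the Lagrangian bound by at least $D-\tau/3=(D-4m)/3\ge h/9$. □

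Parts (a) and (b) show that the long run is not spent refining an almost correct value. Both bounds available to the algorithm stay at distance $\Omega(h)$ from $\nu$.

**Corollary 1.** *With the start of Theorem 2 and $m=2d$, the procedure needs $2^{\Omega(h)}$ iterations. Its worst-case number of iterations is therefore $2^{\Theta(h)}$. More generally, there is an absolute constant $c>0$ such that, for $d\ge2$ and $1\le m\le d$, it needs at least $\binom hm^c$ iterations. The research job has at most $\binom hm$ columns in all.*

**Proof.** We have $T(d,2d)=2^{d+1}-2$, and the upper bound was noted in Section 1.

For $m\le d$, put $k=\lceil m/2\rceil$. Then $T(d,m)\ge(d/k)^k$ and $d/k\ge3/2$. Since $h=O(d)$,

$$\binom hm\le(eh/k)^{2k}=(d/k)^{O(k)}.\qquad\square$$

The regular columns need not be supplied if the short jobs are priced first.

**Corollary 2.** *Start from the columns of $S^\circ$ alone, and add a research column only when no auxiliary column has a negative reduced cost. Then every run adds at least $T(d,m)+1$ research columns.*

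**Proof.** Consider an iteration that adds a research column or stops. Its dual solution remains feasible, and hence optimal, if all auxiliary columns are put into (RMP). We apply Theorem 1 to this larger master problem and argue as in Theorem 2. □

**Remark.** In these instances, equal penalties are not the cause of the long run. Change the penalty of each research column by an arbitrary amount of absolute value less than $1/2$, and measure gains by the new penalties. Every early hole starts between times 1 and $D-1$, so (7) still holds. In the pricing step of Theorem 1, $K^r$ wins by a margin of at least 1, so it remains the unique minimizer. The iteration counts therefore still hold, even when all research columns have different penalties.

## 6. Conclusions and perspectives

We have shown that the column generation procedure of [1] can generate a fixed power of the number of all schedules of a research job before it solves the root node. Under either of our two assumptions on the auxiliary columns, this happens even when it starts from an optimal schedule. No rule for breaking ties avoids it, and neither does any rule for selecting an optimal dual solution, such as the interior point stabilization of [10].

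The result has limits. It assumes exact arithmetic, as the column weights are exponentially small although the data are not large. It does not cover methods that price at non-optimal dual points, such as smoothing or bundle methods [2], or that add several research columns at once. It also does not show that the real life instances of [1] stall for the same reason.

Two questions remain open. For fixed $m$, our instances force $\Omega(h^{\lceil m/2\rceil})$ research columns, while the upper bound is $O(h^m)$, and the right exponent is unknown. We also do not know whether the bound holds for all dual choices when the procedure starts from a single schedule and prices every job in every iteration.
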